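# The Price of a Shared Reference Draw: Sharp Bounds on the Number of Maps in Transport Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transport Monte Carlo passes one uniform vector through $K$ increasing location-scale maps and returns one of the $K$ candidates. In this article, we determine how large $K$ must be for $p$-dimensional posteriors that are at most $e^D$ times the uniform distribution, a class that is easy for independent proposals when $D$ is small. Let $\varepsilon\le 1/4$ be the total variation error, $D\ge1$, and $\ell=D+\log(1/\varepsilon)\le p$. For large $p$, the worst-case value of $\log K$ has order $p^{1/3}\ell^{2/3}$ for binary parameters and $(p\ell)^{1/2}$ for continuous ones. Matching the reference marginal, which is the aim of training, takes order $(p\ell)^{1/2}$ even in the binary case. For an Ising model of independent pairs with correlation $\rho\to0$ and $p\rho^2\to\infty$, we obtain the constant: at fixed error, $\log K\sim\frac{9}{32}(\frac{3}{16})^{1/3}p\rho^{4/3}$. The lower bounds hold for every rule of selection. The matching constructions use general measurable weights.

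## 1 Introduction

Many Bayesian samplers produce a list of candidates and use the posterior density to choose one. When the candidates are independent, the required length of the list is well understood. Chatterjee and Diaconis (2018) showed that, under a concentration condition, importance sampling needs a sample size roughly exponential in the Kullback–Leibler (KL) divergence. Block and Polyanskiy (2023) and Flamich and Wells (2024) gave bounds for general selection rules. In particular, if the posterior is at most twice the proposal, a few candidates are enough in any dimension.

Transport Monte Carlo (TMC; Duan, 2019) generates all of its candidates from a single uniform draw, using $K$ location-scale maps that are tuned to the posterior. Binary parameters are handled by thresholding, and the main application is a graph with several thousand binary entries. Duan's Theorems 2 and 3 concern approximation as $K\to\infty$, without a rate in $K$. Argouarc'h et al. (2022) developed the related discretely indexed flows and argued for a different training objective. We are not aware of published bounds on the number of maps for this construction.

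Tuning the maps should help, whereas sharing the draw could hurt. We show that the second effect can dominate. For example, there is a set containing at least half of $\{-1,1\}^p$ whose uniform distribution requires $\exp\{\Theta(p^{1/3})\}$ maps for error $1/4$, and $\exp\{\Theta(p)\}$ maps for exact sampling. Two independent uniform proposals already reach error $1/4$. More generally, for posteriors with a bounded ratio to the uniform, we determine the worst-case order of $\log K$ jointly in the dimension, the ratio and the accuracy.

Several tools come from information theory. Drawing the maps at random is the soft covering method of Wyner (1975) and Han and Verdú (1993). The passage from covering to sampling is related to Liu, Yassaee and Verdú (2019). We also use reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013), with the noise level optimized as in Liu, van Handel and Verdú (2020). The standard resampling noise gives the exponent $1/2$. To reach $1/3$, we prove such an inequality for randomly perturbed thresholds. The lower bounds rest on a dichotomy: a monotone map either sends its candidate to a set of negligible posterior mass, or barely changes a quadratic statistic of the reference draw.

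Section 2 defines the sampler and its errors. Section 3 states the results, and Section 4 compares them with other ways of generating candidates. Section 5 discusses the limitations. The proofs of the theorems are in the supplementary materials.

## 2 Random Transport from a Shared Reference

### 2.1 The Sampler

Let $\Pi$ denote a posterior on $(-1,1)^p$, as well as its density, and let $\beta\sim\text{Uniform}\{(0,1)^p\}$. TMC uses the maps $T_k(\beta)=s_k\odot\beta+m_k$, with $s_k\in(0,\infty)^p$ and $m_k\in\mathbb R^p$, and weight functions $w_k\ge0$ that sum to one. With $J_k=\prod_j s_{k,j}$, set

$$
\tilde\Pi(\beta)=\sum_{k=1}^K w_k\{T_k(\beta)\}\Pi\{T_k(\beta)\}J_k,\qquad
v_k(\beta)=\frac{w_k\{T_k(\beta)\}\Pi\{T_k(\beta)\}J_k}{\tilde\Pi(\beta)}.
$$

The sampler draws an index $c$ with probabilities $v_k(\beta)$ and returns $\theta=T_c(\beta)$. If $\tilde\Pi(\beta)=0$, we take $c=1$. As in Theorem 3 of Duan (2019), the weights may be any measurable functions. The logistic weights of the implemented algorithm are a special case.

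For a posterior on $\{-1,1\}^p$, the same procedure is applied to the embedded density $\Pi\{\operatorname{sign}(\eta)\}$, $\eta\in(-1,1)^p$, and returns $\theta=\operatorname{sign}\{T_c(\beta)\}$. Write $u=2\beta-1$. The $k$th binary candidate then has the form

$$
x_k(u)=\operatorname{sign}(u+\tau_k),\qquad \tau_k=\mathbb E\,x_k(u)\in[-1,1]^p. \tag{1}
$$

### 2.2 Two Types of Error: Output versus Plan

The *output error* is the total variation distance between the law of $\theta$ and $\Pi$. The *plan error* is the distance in Duan's Theorem 3:

$$
\sup_{\mathcal A\subseteq(0,1)^p}\Big|\int_{\mathcal A}(1-\tilde\Pi)\,\mathrm d\beta\Big|=\int_{(0,1)^p}(1-\tilde\Pi)_+\,\mathrm d\beta .
$$

The equality holds because $\tilde\Pi$ has mass at most one on the cube. Let $K_{\rm out}(\Pi,\varepsilon)$ and $K_{\rm plan}(\Pi,\varepsilon)$ be the smallest $K$ for which some maps and weights make the corresponding error at most $\varepsilon$.

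Throughout, $\mu$ is the uniform distribution on the parameter space. The classes $\mathcal B_p(D)$ and $\mathcal C_p(D)$ consist of all $\Pi\le e^D\mu$ on $\{-1,1\}^p$ and on $(-1,1)^p$, respectively. Under a uniform prior, $e^D$ bounds the ratio of the likelihood to the marginal likelihood. We put $\ell=D+\log(1/\varepsilon)$. The symbols $\asymp$, $\gtrsim$, $C$ and $p_0$ involve only absolute constants.

## 3 Theoretic Study

We begin with an informal calculation. Consider the statistic $Q(x)=x_1x_2+x_3x_4+\cdots$. A posterior in $\mathcal B_p(D)$ can shift $Q$ by about $(pD)^{1/2}$.

Suppose that the entries of each $\tau_k$ have size $r$. A candidate differs from $\operatorname{sign}(u)$ in about $pr$ places, so selecting among $K$ candidates moves $Q$ by about $(pr\log K)^{1/2}$. This calls for $\log K\gtrsim D/r$. At the same time, each candidate concentrates on a fraction $\exp\{-\Theta(pr^2)\}$ of the space, so covering the posterior calls for $\log K\gtrsim pr^2$. The two requirements balance at $r=(D/p)^{1/3}$.

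The first theorem shows that no choice of maps does better in the worst case, and that no posterior in the class is harder.

**Theorem 1.** *For $p\ge p_0$, $D\ge1$ and $0\le\varepsilon\le1/4$,*

$$
\sup_{\Pi\in\mathcal B_p(D)}\log K_{\rm out}(\Pi,\varepsilon)\asymp p^{1/3}\min(\ell,p)^{2/3}.
$$

*For $D=1$, the single posterior $\mu(\,\cdot\mid Q\ge0)\le2\mu$ attains this order at every such $\varepsilon$.*

For a continuous parameter, a perturbation of size $r$ also moves the ends of each interval. The covering cost rises from $pr^2$ to $pr$, which changes the exponent.

**Theorem 2.** *For $p\ge p_0$, $D\ge1$, $0<\varepsilon\le1/4$ and $\ell\le p$,*

$$
\sup_{\Pi\in\mathcal C_p(D)}\log K_{\rm out}(\Pi,\varepsilon)\asymp
\sup_{\Pi\in\mathcal C_p(D)}\log K_{\rm plan}(\Pi,\varepsilon)\asymp
\sup_{\Pi\in\mathcal B_p(D)}\log K_{\rm plan}(\Pi,\varepsilon)\asymp(p\ell)^{1/2}.
$$

*The first lower bound remains valid for any selection among maps whose $j$th coordinate is a monotone function of $\beta_j$, possibly nonlinear or decreasing.*

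**Remark 1.** TMC is trained on the KL divergence from the uniform distribution to $\tilde\Pi$. By Pinsker's inequality, this is at least twice the squared plan error. For some posterior in $\mathcal B_p(1)$, the divergence therefore exceeds $1/8$ unless $\log K\gtrsim p^{1/2}$. Yet any fixed positive output error is attainable with $\log K=O(p^{1/3})$. The smallest accurate samplers cannot be certified by a small training divergence.

For a weakly coupled Ising model, we can identify the leading constant.

**Theorem 3.** *Let $p=2n$ and $\Pi_\rho(\theta)=\prod_{i=1}^n(1+\rho\theta_{2i-1}\theta_{2i})/4$. If $0<\rho\to0$ and $p\rho^2\to\infty$, then for each fixed $\varepsilon\in(0,1)$,*

$$
\log K_{\rm out}(\Pi_\rho,\varepsilon)=\Big\{\frac9{32}\Big(\frac3{16}\Big)^{1/3}+o(1)\Big\}\,p\rho^{4/3}.
$$

The constant is about $0.161$ and does not depend on $\varepsilon$. Hence the best error passes abruptly from near one to near zero on this scale. The maps that attain it have thresholds drawn uniformly from an interval of length proportional to $\rho^{2/3}$.

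## 4 Comparison with Independent Proposals and Mixtures

With independent uniform proposals, rejection sampling reaches error $\varepsilon$ on either class using $\lceil e^D\log(1/\varepsilon)\rceil$ candidates. For $\Pi_\rho$, truncating the density ratio shows that $\log K\sim p\rho^2/4$ is enough.

At the other end, a mixture of product distributions with constant weights is governed by Wyner's common information (Wyner, 1975; Cuff, 2013). For fixed $\rho$ and $p\to\infty$, its rate is $\rho/2+o(\rho)$ per coordinate. The power $4/3$ thus places TMC strictly between the two. This quantifies the advantage over variational mixtures described in Remark 1 of Duan (2019).

The dependence on $p$ disappears if the maps are allowed to break monotonicity. Take $w_k=1/K$ and $T_k=u+\xi_k$ modulo $2$, with independent uniform $\xi_k$, as in Cranley and Patterson (1976). For each $\beta$, the value $\tilde\Pi(\beta)$ is an average of $K$ independent variables with mean one and variance at most $e^D$. The expected plan error is therefore at most $(e^D/K)^{1/2}$.

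For binary parameters, the same calculation applies to $T_k=\zeta_k\odot u$ with independent random signs $\zeta_k$. In that case, permitting negative scales is already enough.

## 5 Discussion

The results isolate a cost that comes from using one reference draw with monotone maps. It is present even when the reference is an excellent proposal for the posterior. On the classes studied here, random shifts or, for binary parameters, random reflections remove the dependence on dimension without training.

Our lower bounds apply to the implemented algorithm. Our upper bounds establish the existence of maps and measurable weights. We have not shown that logistic weights attain them, or that gradient descent finds them. The best constants in Theorems 1 and 2 also remain open.

# Supplementary Materials

We first prove five lemmas, then the three theorems.

## Constructing a Sampler

For candidates $x_k(u)$, a *partial plan* is a list of functions $f_k(u)\ge0$ such that

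$$
\sum_kf_k\le1,\qquad \sum_k\mathbb E\,[f_k(u)1\{x_k(u)\in B\}]\le\Pi(B)\quad\text{for all measurable }B.
$$

Its mass is $\sum_k\mathbb Ef_k$.

**Lemma 1.** *(i) Suppose that $K$ location-scale maps carry a partial plan of mass at least $1-\varepsilon$. In the continuous case, $K_{\rm plan}\le K+1$. In the binary case, $K_{\rm out}\le K+1$, provided that the maps take values in $(-1,1)^p$.*

*(ii) For a continuous or embedded target, the total variation error of $T_c(\beta)$ is at most the plan error.*

*Proof.* (i) Regard $f_k$ as a function of $\beta$, equal to zero outside the cube. In the continuous case, put $w_k(\theta)=f_k\{T_k^{-1}(\theta)\}/\{\Pi(\theta)J_k\}$ where $\Pi>0$, and zero elsewhere. These weights sum to at most one almost everywhere. Give the remainder to an extra map whose range misses $(-1,1)^p$. Then $\tilde\Pi=\sum_kf_k$ on the cube, as required.

In the binary case, use the same formula with the embedded density, multiplied by a small constant so that the sum is at most one. The constant cancels from $v_k$, so $v_k\ge f_k$. The output law and $\Pi$ thus dominate a common measure of mass at least $1-\varepsilon$.

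(ii) The functions $v_k\min(1,\tilde\Pi)\le v_k$ form a partial plan whose mass is one minus the plan error. The same domination argument applies. ∎

**Lemma 2.** *Let $x_\tau(u)$ be a candidate with a random label $\tau$ independent of $u$. Let $g(u,\tau)\ge0$, and suppose that $\mathbb E_u[g\,1\{x_\tau(u)\in B\}]=\int_B\bar g(x,\tau)\,\mathrm d\mu(x)$ for all $B$. Assume that*

$$
\mathbb E_\tau g\le1,\quad \mathbb E_\tau\bar g\le\frac{\mathrm d\Pi}{\mathrm d\mu},\quad \mathbb Eg\ge1-\delta,\quad \mathbb Eg^2\le M,\quad \int\mathbb E_\tau\bar g^2\,\mathrm d\mu\le M.
$$

*Then, for every $N$, some $N$ labels carry a partial plan of mass at least $1-\delta-2(M/N)^{1/2}$.*

*Proof.* Draw $\tau_1,\dots,\tau_N$ independently. Put $G=N^{-1}\sum_kg(\cdot,\tau_k)$, $\bar G=N^{-1}\sum_k\bar g(\cdot,\tau_k)$ and $\pi=\mathrm d\Pi/\mathrm d\mu$. The functions

$$
f_k(u)=\frac{g(u,\tau_k)}N\,\min\Big\{1,\frac1{G(u)}\Big\}\,\min\Big[1,\frac{\pi\{x_{\tau_k}(u)\}}{\bar G\{x_{\tau_k}(u)\}}\Big]
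$$

form a partial plan. The two minima remove mass at most $\mathbb E_u(G-1)_++\int(\bar G-\pi)_+\mathrm d\mu$. By the variance bound for an average, each term has expectation at most $(M/N)^{1/2}$. Some choice of labels does at least as well as the mean. ∎

**Lemma 3.** *Let $Y\sim\mu$ be jointly distributed with $u$, and suppose that*

$$
\operatorname{pr}(u\in A,\,Y\in B)\ge\{\operatorname{pr}(u\in A)\,\mu(B)\}^{\kappa}\quad\text{for all measurable }A,B. \tag{2}
$$

*If $\Pi\le e^D\mu$ and $\delta\in(0,1)$, there is a function $h(u,Y)$ with*

$$
0\le h\le H:=(e^D/\delta^2)^\kappa,\quad \mathbb E(h\mid u)\le1,\quad \mathbb E(h\mid Y)\le\frac{\mathrm d\Pi}{\mathrm d\mu}(Y),\quad \mathbb Eh\ge1-\delta .
$$

*Proof.* The first three conditions define a nonempty, closed, bounded and convex subset of $L^2$. By weak compactness, some $h$ in this set maximizes $\mathbb Eh$. Let $A$ and $B$ be the sets on which the two conditional inequalities are strict.

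We have $h=H$ almost surely on $A\times B$. Otherwise, all three upper bounds would have slack at least some $\gamma>0$ on an event of positive probability, and we could add $\gamma$ to $h$ there.

If $\mathbb Eh<1-\delta$, then $\operatorname{pr}(u\in A)>\delta$ and $\Pi(B)>\delta$, so $\mu(B)>\delta e^{-D}$. By (2), $\mathbb Eh\ge H\operatorname{pr}(u\in A,Y\in B)\ge1$, a contradiction. ∎

The next lemma is responsible for the exponent $1/3$. Thresholds with variance of order $r^2$ give (2) with $\kappa$ of order only $1/r$.

**Lemma 4.** *Let $0<r\le1$. Given $u$, let the $Y_j\in\{-1,1\}$ be independent, with $\operatorname{pr}(Y_j=y\mid u)=e^{yu_j/r}/\{2\cosh(u_j/r)\}$. Then (2) holds with $\kappa=50/r$.*

*Proof.* By symmetry, $Y\sim\mu$. First take $p=1$ and $a=r/25$. We claim that every positive $g$ on $\{-1,1\}$ satisfies

$$
\mathbb E\big[\mathbb E\{g(Y)\mid u\}^{-a}\big]\cdot\mathbb E\,g(Y)^a\le1. \tag{3}
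$$

By scaling and symmetry, assume that $g(y)=e^{ty}$ with $t\ge0$. The second factor is $\cosh(at)$. The first is $\mathbb Ee^{-aZ}$, where

$$
Z=\log\cosh(u/r+t)-\log\cosh(u/r)\in[-t,t].
$$

The function $\psi(t)=\mathbb EZ$ is convex, with $\psi(0)=\psi'(0)=0$. For $t\le1/r$,

$$
\psi''(t)=\frac r2\{\tanh(1/r+t)+\tanh(1/r-t)\}\ge\frac r3 .
$$

Together with convexity, this gives $\psi(t)\ge\min(rt^2,t)/6$ for all $t\ge0$.

If $t\le1/(6a)$, then $\psi(t)\ge at^2$. Hoeffding's lemma gives $\mathbb Ee^{-aZ}\le e^{-a^2t^2/2}$, and (3) follows from $\cosh(at)\le e^{a^2t^2/2}$. If $t>1/(6a)$, use $\operatorname{pr}(Y=1\mid u)\ge e^{-3/r}$, which gives $Z\ge t-3/r$. The left side of (3) is then at most $e^{3/25}(1+e^{-1/3})/2<1$.

Write $\|f\|_q=(\mathbb Ef^q)^{1/q}$. The reverse Hölder inequality and (3) yield

$$
\mathbb E\{f(u)g(Y)\}\ge\|f\|_{a/(1+a)}\,\|\mathbb E(g\mid u)\|_{-a}\ge\|f\|_{a/2}\|g\|_{a/2}.
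$$

By continuity, the outer inequality holds for all $f,g\ge0$. It extends to every $p$ by induction: condition on the first $p-1$ pairs $(u_j,Y_j)$, apply it to the last pair, and apply the induction hypothesis to the resulting partial norms. Indicator functions give (2) with $\kappa=2/a$. ∎

## A Dichotomy for One Map

Let $n=\lfloor p/2\rfloor$ and $Q(x)=\sum_{i=1}^n\phi(x_{2i-1})\phi(x_{2i})$. We consider three types of candidate $x=x(u)$.

- **(B)** The candidate is binary, as in (1), and $\phi=\operatorname{sign}$.
- **(E)** The candidate is a location-scale image in $\mathbb R^p$ with positive scales, and $\phi=\operatorname{sign}$.
- **(M)** Each $x_j\in\mathbb R$ is a monotone function of $u_j$, and $\phi(z)=2\min(|z|,1)-1$.

In (E) and (M), $\mu$ is uniform on $(-1,1)^p$. In all three cases, $\phi(u_j)$ has a symmetric distribution, and $Q(u)$ has the law of $Q$ under $\mu$.

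**Lemma 5.** *For $1\le L\le p$ and any one candidate, there is a set $F$ such that*

$$
\mu(F)\le e^{-L},\qquad \operatorname{pr}\{x\notin F,\ Q(x)>Q(u)+\Delta\}\le e^{-L}.
$$

*Here $\Delta=Cp^{1/4}L^{3/4}$ in case (B), and $\Delta=CL$ in cases (E) and (M).*

*Proof.* Put $A_1=\sum_j\{\mathbb E\phi(x_j)\}^2$ and $A_2=\sum_j\mathbb E\{\phi(x_j)-\phi(u_j)\}^2$. The difference $Q(x)-Q(u)$ is a sum of independent terms in $[-2,2]$. Its mean is at most $A_1/2$ and its variance is at most $2A_2$. By Bernstein's inequality, with probability at least $1-e^{-L}$,

$$
Q(x)-Q(u)\le A_1/2+2(A_2L)^{1/2}+3L. \tag{4}
$$

In each case, we either find a small $F$ with $\operatorname{pr}(x\notin F)\le e^{-L}$, or take $F$ empty and use (4).

**a) Case (B).** If $\|\tau\|_2^2>8L$, take $F=\{x:\tau^{\rm T}x\ge\|\tau\|_2^2/2\}$. Hoeffding's inequality bounds both $\mu(F)$ and $\operatorname{pr}(x\notin F)$ by $\exp(-\|\tau\|_2^2/8)$. Otherwise, $A_1\le8L$ and $A_2=2\|\tau\|_1\le2(8pL)^{1/2}$.

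**b) Case (E).** Let $I_j$ be the range of $x_j$ and $o_j=|I_j\cap(-1,1)|$. Set $\alpha_j=o_j/2$ and $\alpha_j'=o_j/|I_j|$. If $\prod_j\alpha_j\le e^{-L}$, take $F=\prod_jI_j$. If $\prod_j\alpha'_j\le e^{-L}$, take $F$ to be the complement of $(-1,1)^p$.

Otherwise, the total variation distances between the laws of $x_j$ and $u_j$ satisfy

$$
\sum_j\{1-\min(\alpha_j,\alpha'_j)\}\le-\sum_j\log(\alpha_j\alpha_j')\le2L.
$$

Hence $\tau=\mathbb E\operatorname{sign}(x)$ has $\|\tau\|_1\le4L$. This gives $A_1\le4L$ and $A_2\le8L$.

**c) Case (M).** Clip each $x_j$ to $[-1,1]$. This preserves $Q$, and pulling a set back through the clipping preserves its $\mu$-measure. Since $\phi$ is even, we may replace $u_j$ by $-u_j$ and assume that $x_j$ is nondecreasing in $u_j$. Its generalized inverse is $S_j(z)=2\operatorname{pr}(x_j\le z)-1$. We have

$$
\sigma_j^2:=\mathbb E(x_j-u_j)^2=\frac12\int_{-1}^1\{z-S_j(z)\}^2\,\mathrm dz,
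$$

because both sides equal the integral of $|z-z'|$ over the region between the graph and the diagonal.

Let $G_j'(z)=z-S_j(z)$. Integration by parts gives $\mathbb EG_j(x_j)-\mathbb EG_j(u_j)=\sigma_j^2$. By Cauchy–Schwarz, the range of $G_j$ has length at most $2\sigma_j$. If $\sigma^2=\sum_j\sigma_j^2>8L$, take

$$
F=\Big\{x:\sum_j\big[G_j(x_j)-\mathbb EG_j(u_j)\big]\ge\sigma^2/2\Big\},
$$

and apply Hoeffding's inequality as in a). Otherwise, $A_1\le A_2\le32L$, since $\phi$ is $2$-Lipschitz. ∎

## Proof of Theorems 1 and 2

**a) Lower bounds.** There are constants $c_0,\gamma>0$ such that

$$
\mu\{Q\ge c_0(pt)^{1/2}\}=\mu\{Q\le-c_0(pt)^{1/2}\}\ge e^{-t},\qquad1\le t\le\gamma p. \tag{5}
$$

To see this, split the $n$ summands into $\lfloor t\rfloor$ nearly equal blocks, which are all long when $\gamma$ is small. By the central limit theorem, each block sum exceeds a small fixed multiple of the square root of its length with probability at least $1/e$. Multiplying these probabilities gives (5).

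Consider any selection among $K$ candidates. Fix $t\in[1,\gamma p]$, and put $L=\log K+t+\log16$. Suppose that $L\le p$. Let $F$ be the union of the $K$ sets from Lemma 5, so that $\mu(F)\le e^{-t}/16$. Outside an event of probability $e^{-t}/16$, every candidate lies in $F$ or has $Q\le Q(u)+\Delta$.

Take the target $\mu(\,\cdot\mid Q\ge z)$ and test the output on $F\cup\{Q<z\}$. The total variation error is at least

$$
\mu(Q<z-\Delta)-\frac{e^{-t}}{8\,\mu(Q\ge z)}. \tag{6}
$$

We make two choices, with $p_0\ge1/\gamma$. For each one, $\Delta<c_0(pt)^{1/2}$ would force an error larger than $\varepsilon$.

1. Take $z=0$ and $t=\min[\gamma p,\max\{1,\frac12\log(1/\varepsilon)\}]$. The target is at most $2\mu$. By (5), the bound (6) is at least $\frac34e^{-t}>\varepsilon$.
2. Take $t=\min(\gamma p,D)$ and $z=c_0(pt)^{1/2}$. By (5), the target is at most $e^D\mu$, and (6) is at least $1/2-1/8>\varepsilon$.

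For either target, error at most $\varepsilon$ therefore requires $L>p$ or $\Delta\ge c_0(pt)^{1/2}$. This gives $L\gtrsim p^{1/3}t^{2/3}$ in case (B), and $L\gtrsim(pt)^{1/2}$ in cases (E) and (M). The implied constants do not depend on $\gamma$. Since $L\le\log K+4t$ and $t\le\gamma p$, a small enough $\gamma$ gives the same bounds for $\log K$. One of the two choices has $t\ge\min(\gamma p,\ell/4)$.

Case (B) proves the lower bounds in Theorem 1. Case (M) proves the continuous output bound in Theorem 2, and Lemma 1(ii) transfers it to the plan error. The targets in case (E) are embedded binary posteriors, so Lemma 1(ii) also gives the binary plan bound.

**b) Upper bound in Theorem 1.** If $\ell>p$, use the $2^p$ constant candidates $x_k$ with $f_k=\Pi(x_k)$, and apply Lemma 1.

Otherwise, let $r=(\ell/p)^{1/3}$. Draw the $\tau_j$ independently from the centered logistic distribution with scale $r/2$, and clip them to $[-1,1]$. Then $\mathbb E\tau_j=0$ and $\mathbb E\tau_j^2\le r^2$. The map $(u+\tau)/2$ takes values in $(-1,1)^p$, and its candidate $Y=\operatorname{sign}(u+\tau)$ has the conditional law in Lemma 4.

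Take $h$ from Lemma 3 with $\delta=\varepsilon/2$, so that $\log H\le C\ell/r$. Put $g(u,\tau)=h(u,Y)$. Given $\tau$, the candidate has $\mu$-density $\prod_j(1+\tau_jx_j)$. Hence $\bar g\le H\prod_j(1+\tau_jx_j)$, and Lemma 2 applies with $M=H^2e^{pr^2}$. Taking $N=\lceil16M/\varepsilon^2\rceil$ and using Lemma 1,

$$
\log K_{\rm out}\le C(\ell/r+pr^2)=2Cp^{1/3}\ell^{2/3}.
$$

**c) Upper bound in Theorem 2.** Let $r=(\ell/p)^{1/2}$. Include each coordinate in a random set $S$ independently with probability $r$. Let $\xi_j$ be independent and uniform on $(0,2)$ for $j\in S$, and zero otherwise. Put $Y=u+\xi$ modulo $2$, with values in $[-1,1)^p$. Thus $Y$ is obtained from $u$ by resampling each coordinate with probability $r$.

For this resampling on a finite product space, (2) holds with $\kappa=2/r$. This follows from Theorem 1.14 and Corollary 1.9 of Mossel, Oleszkiewicz and Sen (2013), at time $-\log(1-r)$; the case $r=1$ is trivial. Approximating $A$ and $B$ by unions of grid boxes extends the inequality to the cube.

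Take $h$ from Lemma 3 with $\delta=\varepsilon/4$, and put

$$
g=h(u,Y)\,1\{2^{|S|}\le He^{rp}/\delta\}.
$$

Since $\mathbb E2^{|S|}\le e^{rp}$ and $h\le H$, the indicator removes mass at most $\delta$. Each shift preserves $\mu$, so $\bar g\le H$. Lemma 2, with $M=H^2$ and $N=\lceil16H^2/\varepsilon^2\rceil$, gives a partial plan of mass at least $1-\varepsilon$.

Each shift that is used consists of $2^{|S|}\le He^{rp}/\delta$ ordinary translations of $u$. Split its function $f_k$ among these pieces. Lemma 1 then yields

$$
\log K_{\rm out}\le\log K_{\rm plan}\le C(\ell/r+pr)=2C(p\ell)^{1/2}.
$$

The embedding of a posterior in $\mathcal B_p(D)$ belongs to $\mathcal C_p(D)$, which gives the binary plan bound. ∎

## Proof of Theorem 3

Here $Q(x)=\sum_{i=1}^nx_{2i-1}x_{2i}$, also for non-binary $x$. With $\lambda=(3\rho/16)^{1/3}$, the claim is $\log K_{\rm out}\sim\frac32p\lambda^4$. Note that $p\lambda^4\to\infty$ and $p\rho^2=o(p\lambda^4)$.

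**a) Conditioning on a correct output.** Consider any selection with output error at most $\varepsilon$. Under $\Pi_\rho$, the statistic $Q$ has mean $n\rho$ and variance at most $n$. Also, $\Pi_\rho\le e^{\rho Q}\mu$. A maximal coupling and Chebyshev's inequality give, for large $p$, an event $E$ of probability at least $(1-\varepsilon)/2$ such that

$$
Q(\theta)=\{1+o(1)\}n\rho\ \text{ uniformly on }E,\qquad \operatorname{pr}(E,\theta=x)\le e^{p\rho^2}\mu(x).
$$

Write $\mathbb E_*$ for expectation given $E$. Put $\omega_k=\operatorname{pr}(c=k\mid E)$, and define

$$
\sigma_j^2=\sum_k\omega_k\tau_{k,j}^2,\qquad A=\sum_j\sigma_j^2,\qquad \bar x(u)=\sum_k\omega_kx_k(u).
$$

Unconditionally, the coordinates of $\bar x$ are independent, with $|\mathbb E\bar x_j|\le\sigma_j$. So $Q(\bar x)$ has mean at most $A/2$ and variance at most $n$. Therefore

$$
\mathbb E_*Q(\bar x)\le A/2+O(n^{1/2})=A/2+o(n\rho). \tag{7}
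$$

We use the following consequence of Jensen's inequality. Suppose that, given $E$, a pair $(z,c)$ has density at most $B$ with respect to $\nu\times$ counting measure. Then bounded functions $Z_k$ satisfy

$$
\mathbb E_*Z_c(z)\le\log(BK)+\sum_k\omega_k\log\int e^{Z_k}\,\mathrm d\nu . \tag{8}
$$

Taking $z=\theta$, $\nu=\mu$ and $Z_k=\frac34\tau_k^{\rm T}\theta$ gives

$$
\tfrac34\mathbb E_*\tau_c^{\rm T}\theta\le\log K+\tfrac9{32}A+o(p\lambda^4). \tag{9}
$$

**b) The constraint from the reference.** Now take $z=u$, with $\nu$ its unconditional law and $B=2/(1-\varepsilon)$. Let

$$
Z_k=\lambda\{Q(x_k)-Q(\bar x)\}-\tfrac14\tau_k^{\rm T}(x_k-\tau_k).
$$

The integral in (8) factorizes over pairs. Fix $k$ and one pair, labeled $1,2$, and suppress $k$. Put

$$
W=x_1x_2-\bar x_1\bar x_2,\qquad d_j=\mathbb E(x_j-\bar x_j)^2,\qquad e_j=|\tau_j|+\sigma_j .
$$

By (1), $\mathbb E|x_j-\bar x_j|\le e_j$. Hence $d_j\le2e_j$ and $\mathbb EW^2\le d_1+d_2+2e_1e_2$.

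Tilt the law of $u_j$ by $\exp\{-\tau_j(x_j-\tau_j)/4\}$. By Hoeffding's lemma, the logarithm of the normalizer is at most $\tau_j^2/32$. The tilted density is $1+O(|\tau_j|)$, and the coordinates remain independent. Under this law, $x_j$ and $\bar x_j$ have means $O(e_j)$. So $W$ has mean $O(e_1e_2)$ and second moment at most $d_1+d_2+O(e_1^2+e_2^2)$. Since $|W|\le2$, the pair contributes at most

$$
\frac{\tau_1^2+\tau_2^2}{32}+\frac{e^{2\lambda}\lambda^2}2(d_1+d_2)+C\lambda(e_1^2+e_2^2)
$$

to $\log\int e^{Z_k}\mathrm d\nu$.

Next, average over $k\sim\omega$. The mean of $e_j^2$ is at most $4\sigma_j^2$. Let $q_j$ be the quantile function of $\tau_{k,j}$ under $\omega$. By (1) and Cauchy–Schwarz, the mean of $d_j$ is

$$
\sum_{k,l}\omega_k\omega_l|\tau_{k,j}-\tau_{l,j}|=2\int_0^1(2t-1)q_j(t)\,\mathrm dt\le\frac{2\sigma_j}{\sqrt3}.
$$

This is the classical bound on the mean difference (Plackett, 1947). Using $\sum_j\sigma_j\le(pA)^{1/2}$ and (7), we obtain from (8)

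$$
\lambda n\rho+\tfrac14A-\tfrac14\mathbb E_*\tau_c^{\rm T}\theta\le\log K+\{\tfrac1{32}+O(\lambda)\}A+e^{2\lambda}\lambda^2(pA/3)^{1/2}+o(p\lambda^4). \tag{10}
$$

Add three times (10) to (9). The terms in $\tau_c^{\rm T}\theta$ cancel, and $3\lambda n\rho=8p\lambda^4$. Therefore

$$
4\log K\ge\{8-o(1)\}p\lambda^4+\{\tfrac38-o(1)\}A-\{\sqrt3+o(1)\}\lambda^2(pA)^{1/2}\ge\{6-o(1)\}p\lambda^4,
$$

where the last step minimizes over $A\ge0$. This proves the lower bound.

**c) A matching construction.** Redefine $\lambda$ as the small positive solution of $\rho=\lambda(2V-V^2)$, where $V=8\lambda^2/3$. This changes $\lambda$ by a factor $1+o(1)$.

For one pair, let $\tau_1,\tau_2$ be independent and uniform on $(-4\lambda^2,4\lambda^2)$. Put $x_j=\operatorname{sign}(u_j+\tau_j)$ and $\bar x_j=\mathbb E_\tau x_j$. Then $\bar x_j$ is $u_j/(4\lambda^2)$ clipped to $[-1,1]$, and $\mathbb Ex_j\bar x_j=\mathbb E\bar x_j^2=1-V$. Define

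$$
g_1(u,\tau)=1+\lambda(x_1x_2-\bar x_1\bar x_2)-\tfrac14\{\tau_1\operatorname{sign}(u_1)+\tau_2\operatorname{sign}(u_2)\}.
$$

This function is positive for small $\lambda$, and $\mathbb E_\tau g_1=1$. Under the law with density $g_1$, both $x_j$ have mean zero, by the symmetry $(u,\tau)\mapsto(-u,-\tau)$. Their product has mean $\lambda\{1-(1-V)^2\}=\rho$. Thus $u$ is exactly uniform, and $x$ has exactly the target law for one pair.

The terms of $g_1-1$ are orthogonal, so

$$
\mathbb E(g_1-1)^2=\lambda\rho+\tfrac23\lambda^4=\{6+o(1)\}\lambda^4 .
$$

Let $\bar g_1$ be defined from $g_1$ as in Lemma 2. We have $x_j=\bar x_j=\operatorname{sign}(u_j)$ unless $|u_j|\le4\lambda^2$. Hence, uniformly in $(x,\tau)$,

$$
\begin{aligned}
\bar g_1&=(1+\tau_1x_1)(1+\tau_2x_2)\{1-\tfrac14(\tau_1x_1+\tau_2x_2)\}+O(\lambda^3)\\
&=1+\tfrac34(\tau_1x_1+\tau_2x_2)+O(\lambda^3).
\end{aligned}
$$

This gives $\int\mathbb E_\tau(\bar g_1-1)^2\mathrm d\mu=\{6+o(1)\}\lambda^4$ as well.

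Both densities tend uniformly to one. By Taylor expansion, under the law with density $g_1$, each of $\log g_1$ and $\log\bar g_1$ has mean $\{3+o(1)\}\lambda^4$ and variance $O(\lambda^4)$.

Let $g$ and $\bar g$ be the products over the $n$ pairs. Fix $b>0$ and put $M=\exp\{(3+b)n\lambda^4\}$. By Chebyshev's inequality, the event $\{g\le M,\ \bar g\le M\}$ has probability tending to one under the law with density $g$. Multiply $g$ by the indicator of this event. The truncated function and its associated $\bar g$ are both bounded by $M$ and have integral at most one. So Lemma 2 applies with $\delta=o(1)$.

Taking $N=\lceil16M/\varepsilon^2\rceil$ and applying Lemma 1 to the maps $(u+\tau_k)/2$, we obtain

$$
\log K_{\rm out}\le(3+b)p\lambda^4/2+O(1).
$$

Letting $b\downarrow0$ completes the proof. ∎
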